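# The Spectrum of a Cross-Validated Metric in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation metric learning reads the directions, bandwidths and structural dimension of a multiple-index model from one learned matrix. We determine what this matrix contains when there are $p=n^{\alpha+o(1)}$ predictors, $0<\alpha<1$. We assume Gaussian predictors and errors and a bounded smooth link. The results concern the global minimizer over metrics of bounded rank whose finite bandwidths lie between $1/n$ and $(\log n)^{-2}$. With $r_0$ indices and a working rank of at least $r_0$, the range of the metric asymptotically contains the central mean subspace, but the spectrum has two transitions. For $\alpha>r_0/(r_0+4)$, every spare rank is used and a spurious eigenvalue grows like a power of $n$. For $\alpha>(r_0+1)/(r_0+5)$ and one spare rank, this eigenvalue is the largest, and the leading eigenvectors lose every polynomial rate of convergence. At the same exponent, the metric of the correct rank loses its optimal bandwidths, and exactly one of them collapses. Beyond the first transition we find the exact coefficients of $p\log n/n$ in the minimized criterion and in the average squared error. They give a sharp condition for the ratio rule to recover the structural dimension.

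*Key words and phrases:* Metric learning, multiple-index model, phase transition, structural dimension, sufficient dimension reduction.

## 1. Introduction

A kernel smoother depends on the distance by which it finds neighbors. Metric learning chooses this distance from the data, usually in the form $\{(x-x')^\top M(x-x')\}^{1/2}$ with $M$ positive semi-definite. Goldberger et al. (2005) chose $M$ by a leave-one-out score in classification, and Weinberger and Tesauro (2007) did so in regression. The learned matrix is also meant to be interpreted: its leading eigenvectors should be the directions that matter.

Dai, Chen, Li and Lin (2022) gave this interpretation a statistical basis in the multiple-index model
$$Y=f(X)+\epsilon,\qquad f(x)=g(L_0^\top x),\tag{1.1}$$
where $L_0$ is $p\times r_0$ with orthonormal columns. The range $\mathcal S_0$ of $L_0$ is the *central mean subspace* (CMS) of Cook and Li (2002). Their *cross-validation metric learning* (CVML) method minimizes the leave-one-out error of the Nadaraya–Watson estimator over $M$. Eigenvectors estimate directions, eigenvalues estimate inverse squared bandwidths, and a comparison of successive ranks estimates $r_0$. For fixed $p$, they obtained consistent directions and bandwidths of the optimal order $n^{-1/(r_0+4)}$.

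Other results for fixed $p$ point the same way. Härdle, Hall and Ichimura (1993) showed that joint cross-validation of one index and one bandwidth separates into a parametric and a nonparametric problem. Xia et al. (2002) determined the dimension by cross-validation. Hall, Li and Racine (2007) showed that cross-validation smooths out independent irrelevant coordinates, and Chen et al. (2023) found an automatic low-rank effect in kernel ridge regression. Conn and Li (2019) proved an oracle inequality for $K$-fold selection of a full bandwidth matrix, with a remainder proportional to the number of its entries, up to logarithms.

Dimension reduction is most needed when $p$ is large. In that regime there are minimax results for sliced inverse regression (Lin et al., 2021), link estimation and inference for one index (Sawaya, Uematsu and Imaizumi, 2024), and subspace recovery from gradients of a kernel fit (Zhu et al., 2026). These works do not describe a metric whose directions and bandwidths are selected together. An oracle inequality does not describe it either, since very different metrics can predict almost equally well.

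In this paper, we determine the spectrum of the CVML metric in a Gaussian model with polynomially many predictors. The criterion contains a term that the fixed-$p$ expansion does not see. This term rewards the log-determinant of the metric on the orthogonal complement of the CMS. Beyond explicit values of $p$, the minimizer makes that determinant as large as bias and variance permit. Prediction loses only a logarithmic factor, but the eigenvalues change by powers of $n$. The leading eigenvector can then be spurious, and the estimated dimension can diverge.

Section 2 states the results, Section 3 gives an example, and Section 4 discusses their scope. The conditions are listed in the Appendix. All proofs are in the Supplementary Material that follows it.

## 2. Cross-validation metric learning with many predictors

Let $(X_i,Y_i)$, $i\le n$, be independent observations from (1.1). For a fixed working rank $k$, let $\mathcal M_k$ consist of the matrices
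$$M=LH^{-2}L^\top,\quad L^\top L=I_q,\quad H=\operatorname{diag}(h_1,\dots,h_q),\quad n^{-1}\le h_1\le\dots\le h_q\le(\log n)^{-2},$$
with $0\le q\le k$. Lower ranks are allowed, so no superfluous direction is forced on the method. Define
$$W_{ij}=\frac{K_{ij}}{n^{-2}+\sum_{l\ne i}K_{il}}\quad(j\ne i),\qquad W_{ii}=0,\qquad K_{ij}=e^{-(X_i-X_j)^\top M(X_i-X_j)/2}.$$
With $\hat f^{(-i)}=\sum_jW_{ij}Y_j$, the criterion and the average squared error are
$$\mathrm{CM}_n(M)=\frac1n\sum_i\{Y_i-\hat f^{(-i)}\}^2,\qquad \mathrm{ASE}(M)=\frac1n\sum_i\{f(X_i)-\hat f^{(-i)}\}^2 .$$
Let $\hat M_k=\hat L\hat H^{-2}\hat L^\top$ be any minimizer of $\mathrm{CM}_n$ over $\mathcal M_k$. The first column $\hat\ell_1$ of $\hat L$ is its leading eigenvector.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Put $\Pi_0=L_0L_0^\top$, $\Pi_\perp=I-\Pi_0$ and $m(L,L_0)=\|(I-LL^\top)L_0\|$. With $p=n^{\alpha+o(1)}$, the relevant exponents are
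$$\alpha_j=\frac j{j+4},\qquad\gamma=\frac{1-\alpha}4,\qquad s_k=\begin{cases}\{\alpha-(r_0+1)\gamma\}_+,&k=r_0,\\ (\alpha-r_0\gamma)_+,&k>r_0.\end{cases}$$

### 2.1. The minimized criterion

**Theorem 1** (Consistency)**.** *Suppose that (C1)–(C4) hold and $k\ge r_0$. For some constant $C$, with probability tending to one,*
$$\mathrm{ASE}(\hat M_k)+m^2(\hat L,L_0)\le(\log n)^C\{p/n+n^{-4/(r_0+4)}\}.$$

The next theorem involves two constants that depend only on $k$. For $\xi\in\mathbb R^k$, let $w=w(\xi)=e^{-|\xi|^2/2}$ and
$$\Psi_k(\lambda,\mu)=\int_{\mathbb R^k}\Big\{-\tfrac12\log(1-2\lambda w+\mu w^2)-\lambda w\Big\}d\xi .$$
Let $\lambda_k$ be the root of $\Psi_k(\lambda,\lambda)=0$ in $(0,1)$. With $\Lambda=1-\lambda_k(2w-w^2)$, set
$$\kappa_k=\frac2{\lambda_k},\qquad\chi_k=\kappa_k\,\frac{\int w^2/\Lambda}{\int\{(2w-w^2)/\Lambda-2w\}}.$$
Section S3 shows that the root is unique, that $\chi_k>0$, and that $2<\kappa_1<\kappa_2<\dots<4$.

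**Theorem 2** (Asymptotic expansion)**.** *Suppose that (C1)–(C4) hold, $k\ge r_0$ and $\alpha>\alpha_{r_0}$. Then $\hat M_k$ has rank $k$ with probability tending to one, and*
$$\mathrm{CM}_n(\hat M_k)=\frac1n\sum_i\epsilon_i^2-\sigma^2\{\kappa_ks_k+o_p(1)\}\frac{p\log n}n,\tag{2.1}$$
$$\mathrm{ASE}(\hat M_k)=\sigma^2\{\chi_ks_k+o_p(1)\}\frac{p\log n}n,\tag{2.2}$$
$$\det(I+\Pi_\perp\hat M_k\Pi_\perp)^{1/2}=n^{s_k+o_p(1)}.\tag{2.3}$$

**Remark 1.** Write $D_\perp$ for the left side of (2.3). Informally, the metrics with a given value of $D_\perp$ produce about $D_\perp^{\,p}$ distinguishable smoothers. Their fits to the noise are nearly independent, as in the random energy model of Derrida (1981). The best of them lowers the criterion by $\sigma^2\kappa_kp\log D_\perp/n$. The exponent $s_k$ is the largest one compatible with a squared bias and a variance of order $p/n$, up to logarithms.

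### 2.2. Estimating the directions and the bandwidths

Since $r_0$ is unknown, the working rank often exceeds it. The natural estimate of the CMS is then spanned by the first $r_0$ columns of $\hat L$, denoted by $\hat L_{\rm top}$.

**Theorem 3** (Spare rank)**.** *Suppose that (C1)–(C4) hold and $k>r_0$.*

*(i) If $\alpha\le\alpha_{r_0}$, then $\hat h_j=n^{-1/(r_0+4)+o_p(1)}$ for $j\le r_0$, and all other eigenvalues of $\hat M_k$ are at most $n^{o_p(1)}$.*

*(ii) If $\alpha>\alpha_{r_0}$, then $r_0$ of the bandwidths are $n^{-\gamma+o_p(1)}$, and the product of the other $k-r_0$ is $n^{-s_k+o_p(1)}$.*

*(iii) If $\alpha<\alpha_{r_0+1}$, then $m(\hat L_{\rm top},L_0)\le n^{-c+o_p(1)}$, where $c=(r_0+5)\{\alpha_{r_0+1}-\max(\alpha,\alpha_{r_0})\}/2>0$.*

*(iv) If $\alpha>\alpha_k$, then $|\Pi_\perp\hat\ell_1|$ and $m(\hat L_{\rm top},L_0)$ are both $n^{-o_p(1)}$.*

For $k=r_0+1$, the theorem gives the exponent of every eigenvalue, and parts (iii) and (iv) meet. Above $\alpha_{r_0+1}$, the leading eigenvectors converge more slowly than any power of $n$, if at all. Yet by Theorem 1 the whole range of the metric contains the CMS to within $\sqrt{p/n}$, up to logarithms.

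Now let $k=r_0$. To assess the bandwidths apart from the directions, rotate a metric onto the CMS by setting
$$M^0=L'H^{-2}L'^\top,\qquad L'=\Pi_0L(L^\top\Pi_0L)^{-1/2}.$$

**Theorem 4** (Correct rank)**.** *Suppose that (C1)–(C4) hold and $k=r_0$.*

*(i) If $\alpha<\alpha_{r_0+1}$, then $\hat h_j=n^{-1/(r_0+4)+o_p(1)}$ for every $j$, and*
$$\frac{\mathrm{ASE}(\hat M_k^0)}{\min\{\mathrm{ASE}(M):M\in\mathcal M_k,\ \operatorname{range}M=\mathcal S_0\}}\to1\quad\text{in probability}.$$

*(ii) If $\alpha>\alpha_{r_0+1}$, then $\hat h_1=n^{-\alpha+(r_0-1)\gamma+o_p(1)}$ and $\hat h_j=n^{-\gamma+o_p(1)}$ for $j\ge2$.*

*(iii) If $\alpha>\alpha_{r_0}$, then any minimizer under the additional constraint $h_1\ge(p/n)^{3/8}$ has $\mathrm{ASE}=O_p(p/n)$.*

**Remark 2.** The transition is discontinuous. As $\alpha$ crosses $\alpha_{r_0+1}$, one bandwidth exponent jumps from $1/(r_0+4)$ to $2/(r_0+5)$, and the others drop to $1/(r_0+5)$. This happens for every link that satisfies the conditions. A dominant eigenvalue is therefore no evidence that one direction is more important than the others. Part (iii) shows that a lower bound on the bandwidths removes the logarithm in (2.2) at the correct rank.

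### 2.3. Determining the dimension of CMS

Applied to the classes $\mathcal M_k$, the ratio rule of Dai et al. (2022) is
$$\hat r=\min\big\{k\ge0:\ |\mathrm{CM}_n(\hat M_k)/\mathrm{CM}_n(\hat M_{k+1})-1|<\tau_n\big\}.$$
Put $t_*=\kappa_{r_0+1}s_{r_0+1}-\kappa_{r_0}s_{r_0}$.

**Proposition 1.** *Suppose that (C1)–(C4) hold, $\alpha>\alpha_{r_0}$, $\tau_n\to0$ and $n\tau_n/(p\log n)\to t\in[0,\infty]$. Then $0<t_*<4$, and*

*(i) if $t>t_*$, then $\Pr(\hat r=r_0)\to1$;*

*(ii) if $t<t_*$, then $\Pr(\hat r>r_0)\to1$;*

*(iii) if $t=0$, then $\hat r\to\infty$ in probability.*

**Remark 3.** Dai et al. recommend $\tau_n=2.5n^{-1/3}$ on the basis of simulations with small $p$. With this choice $\hat r$ diverges whenever $\alpha>\max(2/3,\alpha_{r_0})$. Under the conditions of the proposition, adding $4p\log n/n$ to the threshold restores consistency.

## 3. An illustration

Take $g(u)=\sin u_1+\sin u_2$, so that the two directions play identical roles. The transitions are at $\alpha=1/3$ and $\alpha=3/7$. Table 1 is computed from Theorems 3 and 4, not from simulation.

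Table 1: Exponents $a_j$ such that the $j$th eigenvalue of $I+\hat M_k$ is $n^{2a_j+o_p(1)}$. The spurious one is in bold.

| $\alpha$ | $k=2$ | $k=3$ |
|---|---|---|
| 1/4 | 1/6, 1/6 | 1/6, 1/6, **0** |
| 2/5 | 1/6, 1/6 | 3/20, 3/20, **1/10** |
| 1/2 | 3/8, 1/8 | **1/4**, 1/8, 1/8 |
| 4/5 | 3/4, 1/20 | **7/10**, 1/20, 1/20 |

## 4. Discussion

In the model studied here, CVML predicts well long after its spectrum has stopped describing the regression function. The range of the learned metric remains reliable for every $\alpha<1$, while the ordering of its eigenvectors does not.

The results have several limits. They concern global minimizers, and a gradient algorithm may stop elsewhere. They do not cover non-Gaussian designs, growing rank, or finite bandwidths above $(\log n)^{-2}$. For $k\ge r_0+2$ we determine only the product of the spurious bandwidths, and for $k=r_0$ we do not determine the bandwidths at $\alpha=\alpha_{r_0+1}$. Theorem 3(iv) excludes every polynomial rate but does not prove inconsistency.

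## Appendix: Assumptions and remarks

(C1) [*Design.*] $X\sim N(0,I_p)$, and $\log p/\log n\to\alpha\in(0,1)$.

(C2) [*Link function.*] The dimension $r_0\ge1$ and the function $g$ are fixed. The function and its first two derivatives are bounded and continuous.

(C3) [*Identifiability.*] $\mathbb E\{\nabla g(U)\nabla g(U)^\top\}$ is positive definite, where $U=L_0^\top X$.

(C4) [*Errors.*] $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$ is fixed.

Condition (C3) says that $r_0$ cannot be reduced. The Gaussian kernel and the constant weight function are those of the simulations in Dai et al. (2022). Our upper bound on the finite bandwidths is a version of their assumption that the bandwidths tend to zero. The term $n^{-2}$ in the denominator is the device of Fan (1993).

## Supplementary Material

We rescale so that $\sigma=1$ and write $r=r_0$. The symbols $f,\epsilon,Y$ also denote vectors in $\mathbb R^n$, and $\mathbb X$ is the design matrix. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\log n)^Cb$. Put
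$$S(M)=n\mathrm{CM}_n(M)-|\epsilon|^2,\qquad Q(M)=n\mathrm{ASE}(M).$$

We work on the event that $\max_i|\epsilon_i|\le\log n$ and $\|\mathbb X\|_{\rm op}\le3\sqrt n$, whose probability tends to one. A bound holds *uniformly* if, with probability tending to one, it holds for all parameter values at once. The parameter sets have dimension $O(p)$ and polynomial diameter. The quantities in Lemmas 4–6 are Hölder continuous in the parameters with polynomial constants, because all denominators are at least $n^{-2}$. Up to an additive $o(1)$, it therefore suffices to treat a fixed parameter with failure probability $O(e^{-p\log^2n})$ and to sum over a net of size $e^{O(p\log n)}$.

Standard concentration inequalities are taken from Boucheron, Lugosi and Massart (2013). We also use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Let $z$ have independent centered coordinates of sub-Gaussian norm at most $a$, and let $B$ be a fixed matrix. With probability at least $1-Ce^{-x}$,
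$$|Bz|\le Ca(\|B\|+\|B\|_{\rm op}\sqrt x),\qquad|z^\top Bz-\mathbb Ez^\top Bz|\le Ca^2(\|B\|\sqrt x+\|B\|_{\rm op}x).\tag{S.1}$$

For a metric of rank $q$, define
$$V_i=L^\top X_i,\quad T_i=H^{-1}V_i,\quad t_{ij}=T_j-T_i,\quad D=\prod_jh_j^{-1},\quad N(t)=\frac{n\,e^{-|Ht|^2/2}}{(2\pi)^{q/2}D}.$$
Thus $N/n$ is the density of $T_i$. A *cell* is a unit lattice cube in the $T$ coordinates. Weights with $|t_{ij}|>\log n$ are smaller than every power of $n$, even after multiplication by $|t_{ij}|$, and we drop them. To *Poissonize* is to replace the sample by a Poisson process of intensity $N$. A probability for the sample is at most $e\sqrt n$ times its Poisson counterpart.

### S1. Localization and proof of Theorem 1

The lemmas of this section use only $r\le p\le n^{1-c}$. In particular, they apply with $p=r$ to the data $(U_i,Y_i)$.

The matrix $W$ is substochastic and is diagonally similar to a symmetric matrix. Its eigenvalues $\omega_i$ are therefore real and lie in $[-1,1]$. Their sum is zero.

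**Lemma 1.** *Let $e=W\epsilon-b$, where $b$ depends only on $\mathbb X$. For $\mu>\lambda^2$,*
$$\mathbb E\big\{e^{\lambda\epsilon^\top e-\mu|e|^2/2}\mid\mathbb X\big\}\le\prod_i(1-2\lambda\omega_i+\mu\omega_i^2)^{-1/2}.\tag{S.2}$$
*Consequently, for $0<\lambda\le1/2$, with probability at least $1-2e^{-x}$,*
$$|\epsilon^\top e|\le\tfrac32\lambda|e|^2+x/\lambda.\tag{S.3}$$

*Proof.* The expectation equals
$$(2\pi)^{-n/2}\int\exp\{-\tfrac12|\epsilon-\lambda e|^2-\tfrac12(\mu-\lambda^2)|e|^2\}d\epsilon\le\det(A^\top A)^{-1/2},$$
where $A$ stacks $I-\lambda W$ on $(\mu-\lambda^2)^{1/2}W$. In a Schur basis both blocks are upper triangular. The first $i-1$ columns of $A$ then vanish in row $i$ of each block. So the squared distance of column $i$ from their span is at least $(1-\lambda\omega_i)^2+(\mu-\lambda^2)\omega_i^2$. The product of these squared distances is $\det(A^\top A)$, which proves (S.2).

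For $|\lambda|\le1/2$ and $|\omega|\le1$, we have $1-2\lambda\omega+3\lambda^2\omega^2\ge e^{-2\lambda\omega}$. With $\mu=3\lambda^2$, the right side of (S.2) is thus at most one. Apply Markov's inequality to $\pm\lambda$. ∎

**Lemma 2.** *Fix $M$ and a function with $|\phi(t,t')|\le C(1+|t'-t|)$. Let $W^\phi_{ij}=W_{ij}\phi(T_i,T_j)$. Let $\bar\phi(t)$ be the mean of $\phi(t,\cdot)$ under the density proportional to $e^{-|t'-t|^2/2}N(t')$. Outside an event of probability $O(e^{-p\log^2n})$, at most $Cp$ indices have $|V_i|>\log n$, and*
$$\|W^\phi\|_{\rm op}\lesssim1,\qquad\|W^\phi\|^2\lesssim D+p,\qquad\sum_{|V_i|\le\log n}\Big|\sum_jW^\phi_{ij}-\bar\phi(T_i)\Big|^2\lesssim D+p.$$

*Proof.* The first claim follows from $\Pr(|V_i|>\log n)\le e^{-c\log^2n}$ and a union bound over sets of indices. Hence $\tilde O(D+p)$ cells are occupied.

We next use a covering argument in the manner of Stone (1977). If a cell holds $n_c\ge2$ points, each of them has denominator at least $cn_c$. So every cell satisfies
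$$\sum_{i\text{ in the cell}}\max_jW_{ij}\le C.\tag{S.4}$$
This gives the Frobenius bound. It also bounds the column sums of $W$ by $C\log^qn$. The row sums are at most one, and the operator bound follows.

For the last claim, Poissonize and cover $\{|Ht|\le\log n\}$ by $O(D)$ lattice blocks of side $\log n$. On a block and its neighbors, $N$ is within a constant factor of one value $N_b$. Let $u\ge1$. For a point at a given location in the block, apply Bernstein's inequality to the centered numerator and to the denominator. If $u\le cN_b$, the squared error is $\tilde O(u/N_b)$ with probability $1-Ce^{-u}$. In all cases it is $\tilde O(1)$.

The block holds $\tilde O(N_b+u)$ points with probability $1-e^{-u}$. By Mecke's formula, its total contribution is $\tilde O(u)$ with probability $1-Cne^{-u}$. Each contribution therefore has sub-exponential norm $\tilde O(1)$. The blocks fall into $3^q$ classes within which the contributions are independent. Bernstein's inequality in each class completes the proof. ∎

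Put $E=(I+M)^{-1}$ and
$$F=EL_0,\qquad\Xi=L_0^\top EL_0,\qquad\beta=\|F\|.$$
The population smoother is $\mathcal Pf(x)=\mathbb Ef(x-Ex+E^{1/2}Z)$, where $Z$ is standard normal.

**Lemma 3.** *$c\beta^2\le\mathbb E\{\mathcal Pf(X)-f(X)\}^2\le C\beta^2$, with constants free of $p$ and $M$.*

*Proof.* With $u=L_0^\top x$, we have $\mathcal Pf(x)=\mathbb Eg(u-F^\top x+\Xi^{1/2}Z)$. Taylor's formula gives the upper bound.

For the lower bound, compress $E$ to the span of the columns of $L_0$ and $F$. This leaves $F$ unchanged, so we may assume that $p=2r$ and that $E$ ranges over the compact set $0\preceq E\preceq I$.

Suppose that $\mathcal Pf=f$. The Markov kernel $\mathcal P$ preserves $N(0,(2I-E)^{-1})$. One stationary step $(X,X')$ thus has $\mathbb E\{f(X')-f(X)\}^2=0$. So $f$ is constant along the range of $E$, and (C3) gives $F=0$.

It remains to consider $F\to0$. By dominated convergence, in $L^2$,
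$$\mathcal Pf-f=\big\{\tfrac12\operatorname{tr}(\Xi\nabla^2g)-u^\top\Xi\nabla g\big\}-x^\top\Pi_\perp F\nabla g+o(\|F\|).$$
The two terms are orthogonal. By (C3), the second is nonzero unless $\Pi_\perp F=0$. The integral of the first against $g(u)e^{-|u|^2}$ equals $-\frac12\int\nabla g^\top\Xi\nabla g\,e^{-|u|^2}du$, which is negative unless $\Xi=0$. Compactness of the set of directions $F/\|F\|$ finishes the proof. ∎

Let $J=L^\top L_0$, $E_H=H^2(I+H^2)^{-1}$ and $m=m(L,L_0)$. Then
$$m^2=r-\|J\|^2,\qquad\beta^2=m^2+\|E_HJ\|^2.$$
The regression function of $Y$ on $V$ is
$$G(v)=G_J(v)=\mathbb Eg\{J^\top v+(I-J^\top J)^{1/2}Z\},$$
and $\mathcal Pf(X)=\mathcal PG(V)$, where $\mathcal PG(v)=\mathbb EG(v-E_Hv+E_H^{1/2}Z)$. We have $\|HJ\|^2\le2\operatorname{tr}(J^\top E_HJ)\le C\|E_HJ\|$ and $\nabla\mathcal PG=(I-E_H)\mathcal P\nabla G$. Taylor's formula then gives
$$|(\mathcal PG-G)(v)|+|H\nabla(\mathcal PG-G)(v)|\le C\|E_HJ\|(1+|v|).\tag{S.5}$$
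Write $G_i=G(V_i)$ and $\Delta_i=f(X_i)-G_i$. Given the $V_i$ and $\epsilon$, the $\Delta_i$ are independent and centered, with sub-Gaussian norm at most $Cm$.

**Lemma 4.** *Uniformly over $\mathcal M_k$,*
$$Q\lesssim D+n\beta^2+p,\qquad\min(n,D+n\beta^2)\lesssim Q+p.$$

*Proof.* Let $b=f-Wf$, so that $Q=|W\epsilon-b|^2$. Gaussian concentration gives
$$\big|Q^{1/2}-(\|W\|^2+|b|^2)^{1/2}\big|\lesssim\sqrt p.$$
Also $b=(f-\mathcal Pf)-(WG-\mathcal PG)-W\Delta$. By Lemma 2 and (S.1), the last two vectors have squared norm $\tilde O(D+p)$. By Lemma 3 and Bernstein's inequality, $|f-\mathcal Pf|^2$ lies between $cn\beta^2-\tilde O(p)$ and $Cn\beta^2+\tilde O(p)$. It remains to prove that
$$\min(n,D)\lesssim\|W\|^2+|b|^2.\tag{S.6}$$

With probability tending to one, at least $c_1n$ indices have $|f(X_i)|\ge c_1$. Let $n_i$ count the points within distance $\log n$ of $T_i$, including $T_i$. For each of these indices,
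$$b_i^2+\sum_jW_{ij}^2\ge c/n_i.$$
Indeed, if the row sum is below $c_1/(2\sup|g|)$, then $|b_i|\ge c_1/2$. Otherwise the Cauchy–Schwarz inequality applies.

Put $a=(1+n/D)\log^{q+1}n$ and $A=\sum_i\min(1,a/n_i)$. Markov's inequality gives $\mathbb EA=n-o(n)$. Adding a point changes $A$ by at most $1+\sum1/n_i$, summed over a ball of radius $\log n$. This sum is bounded, since the ball is covered by boundedly many sets of diameter $\log n$. By the bounded differences inequality, $A\ge(1-c_1/2)n$ with probability $1-e^{-cn}$. The chosen indices then have $\sum1/n_i\ge c_1n/(2a)$, which proves (S.6). ∎

**Proof of Theorem 1.** Put
$$R=p+n^{\alpha_r},\qquad\delta=(R/n)^{1/2}.$$
By (S.3) with $\lambda=1/6$, uniformly, $Q/2-\tilde O(p)\le S\le3Q/2+\tilde O(p)$. Compare $\hat M_k$ with $M_*=n^{2/(r+4)}\Pi_0$. Lemma 4 gives
$$Q+D+n\beta^2\lesssim R\quad\text{at }\hat M_k.\tag{S.7}$$
The theorem follows because $m\le\beta$. ∎

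We call $M$, or the pair $(H,J)$, *admissible* if $D+n\beta^2\le R\log^{C_0}n$, where $C_0$ is a sufficiently large constant. An admissible metric has $m<1$, so its rank is at least $r$.

For later use, let $R_H=D+nh_r^4$ when $q=r$, and note that $R_H\ge n^{\alpha_r}$. Apply Lemma 4 with $p=r$, and (S.3) with $\lambda=1/\log n$. Uniformly over metrics with range $\mathcal S_0$,
$$\min(n,R_H)\lesssim Q\lesssim R_H,\qquad S=\{1+o_p(1)\}Q.\tag{S.8}$$

### S2. Separating the directions from the smoother

From now on, let
$$e=e(L,H,J)=W(G+\epsilon)-G,\qquad G_i=G_J(L^\top X_i).$$
This is defined for every frame $L$, whether or not $J=L^\top L_0$. Its law does not depend on $L$. By Lemma 2, (S.1) and (S.5), $|e|^2\lesssim R$ uniformly over $L$ and admissible $(H,J)$.

**Lemma 5.** *Uniformly over admissible $M$,*
$$S=|\Delta|^2+2\epsilon^\top\Delta-(2\epsilon^\top e-|e|^2)+\tilde O(\delta R),\qquad Q=|\Delta|^2+|e|^2+\tilde O(\delta R).$$
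*Moreover, $|\Delta|^2\le Cnm^2$. If $\alpha>\alpha_r$, then $|\epsilon^\top\Delta|\le C\sqrt p\,|\Delta|+o(p)$.*

*Proof.* We have $WY-f=e+W\Delta-\Delta$. By (S.1), $|W\Delta|\lesssim m\sqrt R$ and $|\Delta^\top W\Delta|\lesssim m^2R$. Conditional sub-Gaussian bounds give $|\Delta^\top e|\lesssim m\sqrt p\,|e|$ and $|\epsilon^\top W\Delta|\lesssim\sqrt p\,|W\Delta|$. Expanding the squares proves both identities.

Let $B=(I-LL^\top)L_0$. Then $|\Delta_i|\le C(m+|B^\top X_i|)$, which bounds $|\Delta|^2$. More precisely,
$$\Delta_i=\nabla g(U_i)^\top B^\top X_i+z_i,\qquad|z_i|\le C\{m^2+\min(|B^\top X_i|,|B^\top X_i|^2)\}.$$
The linear terms form a vector in a subspace of dimension at most $pr$ that depends only on $\mathbb X$. The projection of $\epsilon$ on that subspace has norm at most $C\sqrt p$, with probability tending to one. The variable $z_i^2$ has mean $O(m^4)$ and sub-exponential norm $O(m^2)$. When $\alpha>\alpha_r$, Bernstein's inequality gives $|z|^2\lesssim nm^4+m^2\sqrt{np}\lesssim\delta p$. Hence $|\epsilon^\top z|+\sqrt p\,|z|=o(p)$. ∎

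The next lemma uses the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

**Lemma 6.** *Let $\Pi'$ project on a $q$-dimensional subspace, and suppose that $\rho=\|(I-\Pi')LH^{-1}\|$ and that $L^\top\Pi'L$ is invertible. Put $L'=\Pi'L(L^\top\Pi'L)^{-1/2}$ and $e'=e(L',H,J)$. Uniformly over $L$, $\Pi'$ and admissible $(H,J)$,*
$$|\epsilon^\top e-\epsilon^\top e'|+\big||e|^2-|e'|^2\big|\lesssim\rho R+1.$$

*Proof.* We first show that the gradients of $\epsilon^\top e$ and $|e|^2$ with respect to $(T_1,\dots,T_n)$ have norm $\tilde O(\sqrt R)$. Put $y_j=G_j+\epsilon_j$. For $j\ne i$,
$$\partial_{T_j}e_i=W_{ij}\{H\nabla G(V_j)-t_{ij}(y_j-G_i-e_i)\},$$
while
$$\partial_{T_i}e_i=\Big\{\sum_jW_{ij}t_{ij}(G_j-G_i)-H\nabla G(V_i)\Big\}+\sum_jW_{ij}t_{ij}\epsilon_j-e_i\sum_jW_{ij}t_{ij}.$$
The gradients are $\sum_i\epsilon_i\nabla e_i$ and $2\sum_ie_i\nabla e_i$. All of $\epsilon_i,y_i,e_i$ are $\tilde O(1)$.

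Consider the diagonal terms. The population version of the sum in braces is
$$H\nabla\mathcal PG(v)-H^{-1}E_Hv\,(\mathcal PG-G)(v).$$
By (S.5), this equals $H\nabla G(v)+\tilde O(\beta)$ for $|v|\le\log n$. The $O(p)$ remaining indices contribute $\tilde O(1)$ each. Lemma 2 and (S.1) now give $\sum_i|\partial_{T_i}e_i|^2\lesssim R$.

By the operator bound in Lemma 2, the off-diagonal terms weighted by $e_i$ have total norm $\tilde O(|e|)$. The same holds for the part of $\sum_{i\ne j}\epsilon_i\partial_{T_j}e_i$ that contains $e_i$. Each of its other parts has the form $\{(W^\phi)^\top\epsilon\}_j$ times a factor $\tilde O(1)$ depending on $j$. By (S.1), these have norm $\tilde O(\sqrt{D+p})$. This proves the gradient bound.

The principal angles between the two subspaces give a path
$$L_u=L\cos(u\Theta)+L_\perp\sin(u\Theta),\qquad0\le u\le1,$$
from $L$ to $L'$. Here $L_\perp$ is a frame orthogonal to $L$, $0\preceq\Theta\preceq(\pi/2)I$, and $\sin^2\Theta=L^\top(I-\Pi')L$. Thus $L_u^\top\dot L_u=0$ and $\|\dot L_uH^{-1}\|=\|\Theta H^{-1}\|\le\pi\rho/2$.

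The velocity $\mathbb X\dot L_uH^{-1}$ is therefore independent of $(\mathbb XL_u,\epsilon)$. Conditionally, the $u$-derivative of either functional is a centered normal variable with standard deviation $\tilde O(\rho\sqrt R)$. It is $\tilde O(\rho\sqrt{pR})$ uniformly in $(L,L_\perp,\Theta,H,J,u)$. Integrate over $u$. ∎

### S3. An upper bound for the fit to the noise

We first verify the properties of the constants. The function $\lambda\mapsto\Psi_k(\lambda,\lambda)$ is strictly convex and vanishes at zero. Its integrand has the sign of
$$4\lambda\int_0^1(1-u)e^{-2\lambda wu}du-1.$$
The integrand is negative at $\lambda=1/2$. At $\lambda=1$ it equals $-\log(1-w)-w>0$. So $\lambda_k$ is unique and lies in $(1/2,1)$. The derivative at $\lambda_k$ is positive and is half the denominator of $\chi_k$, so $\chi_k>0$.

At $\lambda_k$, the integrand changes sign once, from negative to positive, as $|\xi|$ increases. An extra factor $|\xi|$ in polar coordinates therefore makes the integral positive. Hence $\Psi_{k+1}(\lambda_k,\lambda_k)>0$ and $\lambda_{k+1}<\lambda_k$.

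For $q\ge1$ and $D\le n^{1-c}$, define
$$\nu=(2\pi)^{-q}\operatorname{vol}\{N\ge1\}\asymp D(\log n)^{q/2}.$$

**Lemma 7.** *Consider a deterministic family of $e^{O(p\log n)}$ metrics of rank $q\ge1$ with $D\le n^{1-c}$. Suppose that $\psi(x)/x^2$ extends continuously to $[-1,1]$. Uniformly over the family,*
$$\sum_i\psi(\omega_i)=\nu\int\psi(w)\,d\xi+o_p(\nu+p\log n),\qquad\|W\|^2=\nu\int w^2d\xi+o_p(\nu+p\log n).$$
*The number of points that are alone in their cells is $o_p(\nu+p\log n)$.*

*Proof.* By polynomial approximation it suffices to treat $\psi(x)=x^j$ for $j\ge2$, that is, $\operatorname{tr}W^j$.

Call a cell *dense* if the value $N_c$ of $N$ at its center is at least $\sqrt{\log n}$. There are $(2\pi)^q\nu\{1+o(1)\}$ dense cells. By the Gaussian tail formula, the expected number of points outside them is $O(\nu/\sqrt{\log n})$. Within distance $O(\log n)$ of a dense cell, $N=N_c\{1+o(1)\}$, because $|\nabla\log N|=O(\log^{-3/2}n)$ there.

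Fix a large integer $\Gamma$ and divide each cell into subcubes of side $1/\Gamma$. The *ratio* of a subcube is its count divided by its expected count. Call a dense cell *good* if two conditions hold:

- all subcubes within distance $\Gamma$ have ratio in $[1-1/\Gamma,1+1/\Gamma]$;
- all subcubes at a distance $d\in(\Gamma,2\log n]$ have ratio at most $e^d$.

We bound the number of other occupied cells. Consider the $O(\nu)$ subcubes within distance $2\log n$ of a dense cell. Give such a subcube the score $\max(1,\text{ratio})$ if its ratio is outside $[1-1/\Gamma,1+1/\Gamma]$, and zero otherwise. It spoils at most $C_\Gamma$ times its score many cells. Let $A$ be the total score plus the number of points outside dense cells.

After Poissonization these terms are independent, and the expected subcube counts tend to infinity. Hence $\mathbb Ee^{\theta A}=e^{o(\nu)}$ for every fixed $\theta$. Markov's inequality with large $\theta$ gives $A=o_p(\nu+p\log n)$, uniformly over the family. This bounds the number of occupied cells that are not good, and proves the last assertion.

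Each such cell contributes $O(1)$ to $\|W\|^2$, by (S.4). The same is true for $\operatorname{tr}W^j$. Indeed, symmetrization gives $|(W^j)_{ii}|\le(W^2)_{ii}\le1$. In a cell with $n_c\ge2$ points,
$$(W^2)_{ii}\le Cn_c^{-1}\sum_lK_{il}W_{li}\le C/n_c,$$
where (S.4) is applied to each cell in the sum over $l$.

Now let $T_i$ lie in a good cell. We have $W_{li}\le C/N_c$ for every $l$. For $T_l$ near $T_i$, this follows from the count in the cell of $T_i$. For distant $T_l$, use a cell near $T_i$ all of whose points are closer to $T_l$ than $T_i$ is.

Write $o_\Gamma(1)$ for a term that vanishes as $n\to\infty$ and then $\Gamma\to\infty$. All denominators within distance $\Gamma/2$ of $T_i$ equal $N_c\{(2\pi)^{q/2}+o_\Gamma(1)\}$. The chain with transition matrix $W$ leaves this region within $j-1$ steps with probability $o_\Gamma(1)$. Such paths therefore contribute $o_\Gamma(1)/N_c$ to $(W^j)_{ii}$. The other paths form a Riemann sum for a Gaussian convolution. Thus
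$$N_c(W^j)_{ii}=(2\pi j)^{-q/2}+o_\Gamma(1),\qquad N_c\sum_lW_{il}^2=(4\pi)^{-q/2}+o_\Gamma(1).$$
Sum over the good cells and use $\int w^j=(2\pi/j)^{q/2}$. ∎

Let $D_\perp=\det(I+\Pi_\perp M\Pi_\perp)^{1/2}$. The Schur complement formula gives
$$D_\perp^2=\det(I+M)\det\Xi\asymp D^2\det\Xi.\tag{S.9}$$

**Lemma 8.** *Let $\alpha>\alpha_r$, $\mu>\lambda^2$ and $\Psi_q(\lambda,\mu)<0$. Uniformly over admissible $M$ of rank $q$,*
$$\lambda\epsilon^\top e-\tfrac12\mu|e|^2\le p\log D_\perp+o_p(p\log n),\qquad\log D_\perp\le\{s_q+o(1)\}\log n.$$

*Proof.* Let $A=LH^{-1}$. Take $\rho=(\log n)^{-C_1}$, with $C_1$ so large that the error in Lemma 6 is $o(p)$. For each integer $j\le C\log n$, the matrices $A$ with $\log D_\perp\le j$ have a $\rho$-net whose log-cardinality is at most
$$pj+O(p\log\log n).$$
To see this, write the singular value decomposition $\Pi_\perp A=\sum_ld_lu_lv_l^\top$. Discretizing $L_0^\top A$, the $v_l$ and the integers $\lceil d_l\rceil$ needs $n^{O(1)}$ points. Each vector $d_lu_l$ needs $\{C(1+d_l)/\rho\}^p$ points, and $\prod_l(1+d_l)\le CD_\perp$.

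Since the singular values of $A$ exceed one, its nearest net point has rank $q$. The projection $\Pi'$ on the range of that point satisfies $\|(I-\Pi')A\|\le\rho$. By Lemma 6 we may replace $e$ by $e(L',H,J)$. Given $\Pi'$, the triple $(L',H,J)$ has bounded dimension, so a fine discretization costs only a further factor $n^{O(1)}$.

Apply Lemma 7 to this finite family, with $\psi(x)=-\frac12\log(1-2\lambda x+\mu x^2)-\lambda x$. Since $\sum\omega_i=0$, the logarithm of the right side of (S.2) is
$$\nu\Psi_q(\lambda,\mu)+o_p(\nu+p\log n)\le o_p(p\log n).$$
Conditionally on $\mathbb X$, Markov's inequality and a union bound over each net and over $j$ prove the first claim.

Admissibility gives $D\le n^{\alpha+o(1)}$ and $\|\Xi\|\le\beta\le n^{-2\gamma+o(1)}$. For $q>r$, the second claim follows from (S.9). For $q=r$, write $h_j=n^{-a_j}$. The matrix $J$ is nearly orthogonal, so $h_r^2\le C\beta$. Also the singular values of $\Pi_\perp A$ are at most $m/h_j$. Hence
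$$a_j\ge\gamma-o(1),\qquad\sum_ja_j\le\alpha+o(1),\qquad\frac{\log D_\perp}{\log n}\le\sum_j(a_j-2\gamma)_++o(1).\tag{S.10}$$
If $l\ge1$ terms of the last sum are positive, it is at most $\alpha-(r+l)\gamma+o(1)$. ∎

### S4. A matching lower bound

**Lemma 9.** *Let $k\ge r$, $s_k>0$ and $c_0>0$. With probability tending to one, some admissible $M$ of rank $k$ has $m^2\le p/n$ and*
$$2\epsilon^\top e-|e|^2\ge(\kappa_ks_k-c_0)\,p\log n.$$

We add an oscillation along one candidate direction to the noise, and show that the altered law cannot create an event that is very rare under the true law. The combination of a second moment bound with concentration is due to Frieze (1990). The transfer from a planted law follows Achlioptas and Coja-Oghlan (2008).

*Proof. Step 1: the candidates.* Fix a small $\eta>0$. On $\mathbb R^k$, put
$$\varsigma_0=\Lambda^{-1}-1,\qquad\varsigma=\varsigma_0\frac{\xi_1^2}{\xi_1^2+\eta},\qquad\mathcal I(\varsigma)=\frac12\int\{\varsigma-\log(1+\varsigma)\}.$$
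Both $\varsigma$ and $\varsigma/\xi_1^2$ are nonnegative even Schwartz functions. From $\varsigma_0=\lambda_k(2w-w^2)(1+\varsigma_0)$ and $\Psi_k(\lambda_k,\lambda_k)=0$, we get
$$\int\{(2w-w^2)\varsigma_0-w^2\}=\kappa_k\mathcal I(\varsigma_0).\tag{S.11}$$

Only the first column $\theta$ of $L$ will vary. In this proof the bandwidths need not be ordered.

- If $k>r$, take the columns of $L_0$ with bandwidth $(p/n)^{1/4}$. Add $k-r-1$ fixed orthonormal directions in $\mathcal S_0^\perp$ with bandwidth $(\log n)^{-2}$. Let $\theta=z$.
- If $k=r$, take the last $r-1$ columns of $L_0$ with bandwidth $(p/n)^{1/4}$. Let $\theta=\sqrt{1-p/n}\,\ell+\sqrt{p/n}\,z$, where $\ell$ is the first column of $L_0$.

In both cases $z$ is a unit vector orthogonal to $\mathcal S_0$ and to the fixed columns. Choose the bandwidth $h_1$ of $\theta$, with $D=p^{1+o(1)}$, so that
$$\nu\,\mathcal I(\varsigma)=(s_k-4\eta)\,p\log n.$$
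Then $h_1=n^{-s_k+o(1)}$ in the first case, and $h_1=\sqrt{p/n}\,n^{-s_k+o(1)}$ in the second. All candidates are admissible, with $\beta^2\le Cp/n$ and $m^2\le p/n$.

Take a maximal set of vectors $z$ with $|z\pm z'|\ge n^{-s_k+2\eta}$. The resulting family $\mathcal F$ satisfies
$$\log|\mathcal F|\ge(s_k-3\eta)\,p\log n,\qquad\sin\angle(\theta,\theta')\ge n^\eta h_1\quad(\theta\ne\theta').$$

*Step 2: the planted law.* Let $\Phi$ be a centered stationary Gaussian field with covariance $(2\pi)^{-k}\int e^{i\xi^\top t}\varsigma(\xi)\xi_1^{-2}d\xi$. Then $\partial_1\Phi$ has covariance $\check\varsigma(t)=(2\pi)^{-k}\int e^{i\xi^\top t}\varsigma(\xi)d\xi$. Let $\vartheta$ be smooth and increasing, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put
$$a(t)=\vartheta\{N(t)/n^\eta\}N(t)^{-1/2},\qquad\zeta=a\,\partial_1\Phi.$$
Let $P_0$ be the true law of $(\mathbb X,\epsilon)$. Obtain $P_\theta$ by adding $\zeta(T_i)$ to $\epsilon_i$, where $\Phi$ is independent of the data and $T_i$ is computed from candidate $\theta$. Under $P_\theta$ the design has its original law, and
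$$\epsilon\mid\mathbb X\sim N(0,I+\Sigma),\qquad\Sigma_{ij}=a(T_i)a(T_j)\check\varsigma(t_{ij}).$$
The quantities in this step have the same law for every $\theta$.

Let $\nu_\eta=(2\pi)^{-k}\operatorname{vol}\{N\ge n^\eta\}$. Then $\nu_\eta/\nu\to\{1-\eta/(1-\alpha)\}^{k/2}$. By Chernoff's bound, all subcubes of any fixed size within distance $O(\log n)$ of the support of $a$ have ratio $1+o_p(1)$, simultaneously. The function $Na^2$ is at most one, varies slowly, and equals one on all but a vanishing fraction of that support.

The matrix $(\check\varsigma(t_{ij})a(T_j)^2)$ thus has bounded absolute row sums. It has the same eigenvalues as $\Sigma$, so $\|\Sigma\|_{\rm op}\le C$ with probability tending to one. Riemann sums give, with errors $o_p(\nu)$,
$$\operatorname{tr}\Sigma^j=\nu_\eta\int\varsigma^j\quad(j\ge1),\qquad\operatorname{tr}W\Sigma=\nu_\eta\int w\varsigma,\qquad\operatorname{tr}W\Sigma W^\top=\nu_\eta\int w^2\varsigma.$$

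Let $\mathcal L_\theta=dP_\theta/dP_0$. Under $P_\theta$ and given $\mathbb X$, its logarithm has mean $\frac12\{\operatorname{tr}\Sigma-\log\det(I+\Sigma)\}$ and variance $\frac12\operatorname{tr}\Sigma^2$. Polynomial approximation gives $\log\mathcal L_\theta=\nu_\eta\mathcal I(\varsigma)+o_p(\nu)$. Therefore
$$P_\theta(\mathcal L_\theta\le|\mathcal F|)\to1.\tag{S.12}$$

Next, $|WG-G|^2=o_p(\nu)$. To see this, write
$$(WG-G)_i=\sum_jW_{ij}(G_j-G_i)-G_i\Big(1-\sum_jW_{ij}\Big).$$
As a function of $T$, $G$ has Lipschitz constant $C\|HJ\|\le C(p/n)^{1/4}$. With probability tending to one, every $|V_i|\le\log n$. Lemma 2, applied after division by the Lipschitz constant, and (S.5) show that the first term has squared norm $O_p(p)$. The second term is bounded, and it is $O(n^{-2})$ unless $T_i$ is alone in its cell. Lemma 7 handles those points.

The function $\mathcal G_\theta(\epsilon)=2\epsilon^\top e-|e|^2$ is quadratic in $\epsilon$. Its conditional mean under $P_\theta$ is
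$$2\operatorname{tr}W\Sigma-\operatorname{tr}W\Sigma W^\top-\|W\|^2-|WG-G|^2,$$
and its conditional variance is $\tilde O(p)$. By Lemma 7 and (S.11), for small enough $\eta$,
$$\mathcal G_\theta(\epsilon)=\nu_\eta\int(2w-w^2)\varsigma-\nu\int w^2+o_p(\nu)\ge(\kappa_ks_k-c_0/2)\,p\log n$$
with $P_\theta$-probability tending to one.

The gradient of $\mathcal G_\theta$ is $2(e+W^\top\epsilon-W^\top e)$, which has norm $\tilde O(\sqrt p)$ with $P_\theta$-probability tending to one. Its Hessian has operator norm $\tilde O(1)$. Put $\varrho=\sqrt p\,n^{-\eta/4}$. It follows that
$$P_\theta\Big\{\inf_{|\epsilon'-\epsilon|\le\varrho}\mathcal G_\theta(\epsilon')\ge(\kappa_ks_k-c_0)\,p\log n\Big\}\to1.\tag{S.13}$$

*Step 3: the second moment.* Let $\mathcal E$ be the event that $|\Phi|$ and $|\partial_1\Phi|$ are at most $\log n$ on the support of $a$. This support meets polynomially many cells, so the Gaussian supremum bound on each cell gives $\Pr(\mathcal E)\to1$. Define
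$$\tilde{\mathcal L}_\theta=\mathbb E_\Phi\Big[1_{\mathcal E}\exp\sum_i\{\epsilon_i\zeta(T_i)-\tfrac12\zeta(T_i)^2\}\Big]\le\mathcal L_\theta,\qquad\bar{\mathcal L}=\frac1{|\mathcal F|}\sum_\theta\tilde{\mathcal L}_\theta1\{\mathcal L_\theta\le|\mathcal F|\}.$$
The diagonal terms contribute at most one to $\mathbb E_0\bar{\mathcal L}^2$.

For $\theta\ne\theta'$, fix two fields $\zeta,\zeta'$ satisfying $\mathcal E$. Let $T,T'$ be the two projections of one $X$. Integration over the data gives
$$\{\mathbb Ee^{\zeta(T)\zeta'(T')}\}^n\le\exp\big\{n|\mathbb E\zeta(T)\zeta'(T')|+n\mathbb E\zeta(T)^2\zeta'(T')^2\big\}.$$
We have $n\mathbb E\zeta(T)^2\lesssim\nu$ and $\sup\zeta'^2\lesssim n^{-\eta}$. So the second term is $\tilde O(pn^{-\eta})$.

The vectors $T$ and $T'$ differ only in their first coordinates. Given $T'$, the first coordinate of $T$ is normal with standard deviation $\sigma_*=\sin\angle(\theta,\theta')/h_1\ge n^\eta$. Let $Z_*$ be its standardized residual, which is independent of $T'$. Integration by parts gives
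$$\mathbb E\{\zeta(T)\mid T'\}=\mathbb E\big[\Phi(T)\{a(T)Z_*/\sigma_*-\partial_1a(T)\}\mid T'\big].$$
Here $|\partial_1a|\lesssim h_1N^{-1/2}1\{N\ge1\}$ and $h_1\le n^{-\eta}$. The Cauchy–Schwarz inequality shows that the first term is also $\tilde O(pn^{-\eta})$. Hence
$$\mathbb E_0\bar{\mathcal L}^2\le1+\exp\{\tilde O(pn^{-\eta})\}.\tag{S.14}$$

*Step 4: the transfer.* Define
$$\mathcal B_{\mathbb X}=\Big\{\epsilon:\max_\theta\mathcal G_\theta(\epsilon)<(\kappa_ks_k-c_0)p\log n\Big\},\qquad\mathcal X=\{\mathbb X:P_0(\mathcal B_{\mathbb X}\mid\mathbb X)\ge1/n\}.$$
Let $\mathcal A$ be the event that $\mathbb X\in\mathcal X$ and $\operatorname{dist}(\epsilon,\mathcal B_{\mathbb X})\ge\varrho$. Two sets at distance $\varrho$ have standard Gaussian measures whose product is at most $e^{-\varrho^2/4}$. Thus $P_0(\mathcal A)\le n\exp(-pn^{-\eta/2}/4)$. By (S.14) and the Cauchy–Schwarz inequality, $\mathbb E_0(\bar{\mathcal L}1_{\mathcal A})\to0$.

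On the other hand, (S.12), (S.13) and $\Pr(\mathcal E)\to1$ give $\mathbb E_0(\bar{\mathcal L}1_{\mathcal A})\ge\Pr(\mathcal X)-o(1)$. So $\Pr(\mathcal X)\to0$, and $P_0(\epsilon\in\mathcal B_{\mathbb X})\le\Pr(\mathcal X)+1/n\to0$. ∎

### S5. Proofs of the remaining results

**Proof of Theorem 2.** By (S.7), $\hat M_k$ is admissible with probability tending to one. Let $q$ be its rank. Apply Lemma 5, and Lemma 8 with $\lambda=\mu\uparrow\lambda_q$. This gives
$$S(\hat M_k)\ge\tfrac12|\Delta|^2-\kappa_qp\log D_\perp-o_p(p\log n)\ge\tfrac12|\Delta|^2-\{\kappa_qs_q+o_p(1)\}p\log n.$$
Conversely, $S(\hat M_k)\le-\{\kappa_ks_k-o_p(1)\}p\log n$. For $s_k>0$ this follows from Lemmas 5 and 9. For $s_k=0$ it follows from (S.8) at $M_*$.

The sequence $\kappa_qs_q$, $q\ge r$, is strictly increasing. Hence $q=k$ with probability tending to one, and (2.1) and (2.3) hold. Moreover,
$$|\Delta|^2=o_p(p\log n),\qquad\lambda_k(\epsilon^\top e-\tfrac12|e|^2)=\{s_k+o_p(1)\}p\log n.\tag{S.15}$$

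Put $v=(\epsilon^\top e,-|e|^2/2)/(p\log n)$ and
$$v_0=\nabla\Psi_k(\lambda_k,\lambda_k)=\Big(\int(w/\Lambda-w),\ -\tfrac12\int w^2/\Lambda\Big).$$
If $d^\top v_0<0$, then Lemma 8 applies at $(\lambda_k,\lambda_k)+ud$ for a small fixed $u>0$. Subtracting (S.15) gives $d^\top v\le o_p(1)$.

Choose two such vectors $d$, close to the two normals of $v_0$. Then $v$ is within $o_p(1)$ of an arbitrarily narrow cone around $v_0$. By (S.15), its coordinates sum to $\kappa_ks_k/2+o_p(1)$, and those of $v_0$ have a positive sum. So $v$ converges to the corresponding multiple of $v_0$. This says that $|e|^2=\{\chi_ks_k+o_p(1)\}p\log n$. Lemma 5 now gives (2.2). ∎

**Proof of Theorem 3.** Let $\varepsilon_1\le\varepsilon_2\le\cdots$ be the eigenvalues of $E=(I+\hat M_k)^{-1}$. The Courant–Fischer theorem and (S.7) give
$$\varepsilon_r\le\|\Xi\|_{\rm op}\lesssim\delta,\qquad\prod_j\varepsilon_j^{-1}\asymp D^2\lesssim R^2.$$
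Therefore $\varepsilon_{r+1}^{-1}\lesssim R^2\delta^r$. For $\alpha\le\alpha_r$ we have $R^2\delta^r=n^{o(1)}$, so all these inequalities are tight in the exponent. This proves (i). For every $\alpha$,
$$m(\hat L_{\rm top},L_0)\le\beta/\varepsilon_{r+1}\lesssim R^2\delta^{r+1},$$
which proves (iii).

Now let $\alpha>\alpha_r$. By (2.3), (S.7) and (S.9), $D=n^{\alpha+o_p(1)}$ and every eigenvalue of $\Xi$ is $n^{-2\gamma+o_p(1)}$. Relative to $\mathcal S_0\oplus\mathcal S_0^\perp$, let $B$ be the lower left block of $E$, and $M_\perp$ the lower right block of $\hat M_k$. Then $\|B\|\le\beta$ and
$$E=A\begin{pmatrix}\Xi&0\\0&(I+M_\perp)^{-1}\end{pmatrix}A^\top,\qquad A=\begin{pmatrix}I&0\\B\Xi^{-1}&I\end{pmatrix}.$$
Both $A$ and $A^{-1}$ have operator norm $n^{o_p(1)}$. By the Courant–Fischer theorem, the ordered eigenvalues of $E$ and of the block diagonal matrix agree up to factors $n^{o_p(1)}$. So $r$ bandwidths are $n^{-\gamma+o_p(1)}$, and the value of $D$ gives the product of the others. This proves (ii).

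If $\alpha>\alpha_k$, then $\alpha/k>\gamma$. Hence $\varepsilon_1\le D^{-2/k}$ is smaller than every eigenvalue of $\Xi$ by a power of $n$. Write $\hat\ell_1=(u,z)$ in the same blocks. The eigenvector equation gives $(\Xi-\varepsilon_1I)u=-B^\top z$, so $|u|\le n^{o_p(1)}|z|$. Since $|u|^2+|z|^2=1$, we get $|z|=n^{-o_p(1)}$. Finally, $|z|\le\|\Pi_\perp\hat L_{\rm top}\|=m(\hat L_{\rm top},L_0)\le\sqrt r$. This proves (iv). ∎

**Proof of Theorem 4.** For (ii), combine (2.3) with (S.10). The value $s_r>0$ can be attained only if $l=1$, the other $a_j$ tend to $\gamma$, and $\sum a_j\to\alpha$.

For (i) and (iii), let $M$ be admissible of rank $r$. Apply Lemma 6 with $\Pi'=\Pi_0$, so that $\rho\le m/h_1$. Write $L'=L_0O$ with $O$ orthogonal. Then $J=(\cos\Theta)O^\top$, and
$$|G_J(L'^\top X_i)-f(X_i)|\le Cm^2(1+|U_i|).$$
So $e(L',H,J)$ differs from the error vector $WY-f$ of $M^0$ by a function of $\mathbb X$ of norm $\tilde O(\delta\sqrt R)$. The effect of this difference on $\epsilon^\top e$ and $|e|^2$ is $\tilde O(\delta R)$. Lemma 5 now yields a decomposition of the type found by Härdle et al. (1993):
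$$\begin{aligned}S(M)&=|\Delta|^2+2\epsilon^\top\Delta+S(M^0)+\tilde O(\delta R/h_1+1),\\ Q(M)&=|\Delta|^2+Q(M^0)+\tilde O(\delta R/h_1+1).\end{aligned}\tag{S.16}$$
The vector $\Delta$ depends on $M$ only through its range.

Since $h_1^{-1}\le Dh_r^{r-1}\lesssim R_H\delta^{(r-1)/2}$, we have
$$\delta R/h_1\lesssim R_H\cdot R(R/n)^{(r+1)/4}.$$
When $\alpha<\alpha_{r+1}$, the errors in (S.16) are therefore at most $n^{-c}R_H$. By (S.8), they are $o_p\{Q(M^0)\}$.

Let $M_o$ minimize $Q$ among metrics with range $\mathcal S_0$. By (S.8), it has $R_H\lesssim n^{\alpha_r}$. There is an admissible $\tilde M$ with the same range as $\hat M_r$ and with $\tilde M^0=M_o$. The inequality $S(\hat M_r)\le S(\tilde M)$ gives $Q(\hat M_r^0)\le\{1+o_p(1)\}Q(M_o)$. In particular, $D+n\hat h_r^4\lesssim n^{\alpha_r}$, which determines every bandwidth exponent. This proves (i).

For (iii), compare with the metric of range $\mathcal S_0$ whose bandwidths all equal $\max\{(p/n)^{3/8},n^{-1/(r+4)}\}$. By (S.8), it has $S=o_p(p)$. The proof of (S.7) shows that the constrained minimizer $M$ is admissible. Its errors in (S.16) are $\tilde O\{p(p/n)^{1/8}+1\}=o(p)$. Lemma 5 and (S.8) then give $|\Delta|^2+Q(M^0)=O_p(p)$, and hence $Q(M)=O_p(p)$. ∎

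**Proof of Proposition 1.** For $k\le r$, let $v_k$ be the minimum of $\mathbb E\Delta_1^2$ over frames with at most $k$ columns. This expectation is a continuous function of $J$. So the minimum is attained and does not depend on $p$ once $p\ge2r$. By (C3), $v_k>0$ for $k<r$, while $v_r=0$.

We claim that $v_{k+1}<v_k$ for $k<r$. Otherwise, the residual of an optimal frame would be orthogonal to $e^{ia^\top X}$ for every $a$, since adding the direction $a$ would not improve it. The residual would then vanish.

By Lemma 2, (S.1) and Hoeffding's inequality, uniformly over $\mathcal M_k$,
$$Q\ge|\Delta|^2-2\Delta^\top(e+W\Delta)\ge nv_k-\tilde O(\sqrt{np}).$$
Here we used $\|W\|^2\le n$ and $|e|^2\lesssim n$. An optimal frame with all bandwidths $(\log n)^{-2}$ has $Q=nv_k+o_p(n)$, by Lemma 2 and (S.5). With $\lambda=1/\log n$, (S.3) gives $S=\{1+o(1)\}Q+\tilde O(p)$ uniformly. Therefore $\mathrm{CM}_n(\hat M_k)\to1+v_k$ in probability. Since $\tau_n\to0$, we have $\hat r\ge r$ with probability tending to one.

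For each fixed $k\ge r$, Theorem 2 gives
$$\frac{\mathrm{CM}_n(\hat M_k)}{\mathrm{CM}_n(\hat M_{k+1})}-1=\{\kappa_{k+1}s_{k+1}-\kappa_ks_k+o_p(1)\}\frac{p\log n}n.$$
Every coefficient lies in $(0,4)$, and the first is $t_*$. All three assertions follow. ∎
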